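\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Cylindrical mean-field neural networks:\\ optimal mean-square approximation without\\ the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We quantify the theorem of Pham and Warin that cylindrical neural networks approximate functions on the Wasserstein space over $\R^d$ in mean square. For every training measure, we show that a cylindrical network nearly matches the error of any bounded estimator based on finitely many quantized particles, with polynomial overhead in size. For functions with a bounded and Lipschitz linear derivative, this gives accuracy $\eps$ with latent dimension $O(d\eps^{-2})$. We prove that this order is optimal down to accuracies exponentially small in $d$, and that both uniform approximation and bin masses require exponentially many features on the same class. Finally, we obtain networks of polynomial size for a family of linear equations on the Wasserstein space.
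\end{abstract}

\section{Introduction}

Neural networks are known to approximate the solutions of many partial differential equations (PDEs) on $\R^d$, in mean square, with a number of parameters polynomial in $d$ and in the inverse accuracy. The usual proof takes a Monte Carlo estimator, fixes its randomness, and writes the result as a network, see e.g.\ \cite{GHJW}.

In mean-field problems the unknown $V(x,\mu)$ also depends on a probability measure. Pham and Warin \cite{PW} approximate it by a cylindrical network $\Psi(x,\pair{\varphi}{\mu})$, which sees $\mu$ only through the $k$ integrals $\pair{\varphi}{\mu}\in\R^k$. Their Theorem 2.2 states that these networks approximate every continuous square-integrable $V$ in mean square, for any training measure $\nu$. It bounds neither the latent dimension $k$ nor the size. The Monte Carlo argument does not apply directly, since the particles would have to be drawn from the input $\mu$, and the network has no such operation.

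In this paper we show that the particles can be read from a small number of integrals. We obtain a quantitative form of the theorem of \cite{PW}, with no additional assumption on $V$ or $\nu$: an estimator using $n$ particles of $\ell$ bits each is matched by a cylindrical network with about $n\ell$ features, at a polynomial cost in size (Theorem \ref{th:main}).

Next, we consider functions with a bounded linear derivative of Lipschitz constant $L$, and training measures of fourth moment at most $R^4$. We prove that
\[
k\ \le\ C\,d\,\log(LR)\,\eps^{-2}
\]
features suffice, with a universal constant $C$ (Theorem \ref{th:rate}). This is optimal jointly in $d$, $LR$ and $\eps$ when $LR\ge64$ and $(LR)^{-d/8}\le\eps\le1/32$. On the same class, uniform approximation and approximation from bin masses need $k$ exponential in $d$, even at a fixed accuracy (Theorem \ref{th:lower}).

As an application, we approximate the solution of a linear PDE on the Wasserstein space, as a function of both the state and the initial law, by cylindrical networks of polynomial size (Theorem \ref{th:pde}).

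\vspace{1mm}

{\it Related works.} Qualitative extensions and variants of the result of \cite{PW} are given in \cite{MPW,YLD}. The closest quantitative result that we know is due to Lyu, Yu and Schaeffer \cite[Theorem 2.4]{LYS}. It treats Lipschitz functions on a cube in the uniform norm, with about $\eps^{-d}$ features. Our class is smoother in $\mu$, but Theorem \ref{th:lower} shows that on this class too, any argument passing through uniform approximation gives an exponential bound. For DeepSets on point clouds of fixed cardinality, the latent dimension needed for universality is studied in \cite{WFE,SNS}. Zweig and Bruna \cite{ZB} prove an exponential separation from pairwise architectures under an analyticity assumption, which ReLU networks do not satisfy. Neufeld and Nguyen \cite{NN} obtain networks of polynomial size for McKean--Vlasov equations, with a starting point rather than a law as input.

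Our main tool comes from streaming algorithms. Sampling from a vector by means of linear measurements goes back to Monemizadeh and Woodruff \cite{MW}, and Jayaram and Woodruff \cite{JW} achieve negligible bias with logarithmically many measurements. Proposition \ref{pr:sampler} is a variant of their sampler, arranged so that encoder and decoder are small networks. It uses the inverse uniform weights of \cite{AKO}, and the duplication and random threshold of \cite{JW}. We also use multilevel Monte Carlo \cite{Gi,ST}, and our lower bound adapts the geometric superposition of sparse vectors from \cite{DIPW}. Our contribution is the approximation theorems and their optimality.

\vspace{1mm}

Section \ref{sec:upper} states the approximation theorems, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:dyn} treats the dynamic problem. All proofs are in Appendix \ref{sec:app}.

\vspace{2mm}

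\noindent{\bf Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm of a vector or the total variation norm of a signed measure, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The space $\Pc_2(\R^d)$ carries the Wasserstein distance $\Wc_2$. We set $\pair{\varphi}{\mu}=\int\varphi\,\dd\mu$, and $Q_\#\mu$ is the image of $\mu$ under $Q$. Unless stated otherwise, $c$ and $C$ are positive universal constants which may change from line to line.

A \emph{network} is a finite sequence of gates, each applying $t\mapsto t$ or $t\mapsto t^+$ to an affine function of the inputs and of earlier gates. Its \emph{size} counts inputs, gates and connections. Since $t=t^+-(-t)^+$, it can be written as a layered ReLU network of at most quadratic size. A \emph{threshold network} may also use the gate $1_{t\ge0}$. Threshold networks are auxiliary: our cylindrical networks have no such gates.

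\section{Approximating mean-field functions}\label{sec:upper}

Let $\nu$ be a probability measure on $\Pc_2(\R^d)$. Draw $\mu\sim\nu$ and, given $\mu$, independent points $X,Y_1,Y_2,\dots$ of law $\mu$. The norm used in \cite{PW} is
\[
\|V\|_\nu^2=\iint|V(x,\mu)|^2\mu(\dd x)\nu(\dd\mu)=\E|V(X,\mu)|^2 .
\]
A \emph{cylindrical network of latent dimension $k$} is a map $\Nc(x,\mu)=\Psi(x,\pair{\varphi}{\mu})$, where $\varphi:\R^d\to\R^k$ and $\Psi:\R^d\times\R^k\to\R^p$ are networks. Its size is the sum of their sizes.

\subsection{Comparison with particle estimators}

\begin{Theorem}\label{th:main}
Let $\nu$ be any probability measure on $\Pc_2(\R^d)$, and let $V:\R^d\times\Pc_2(\R^d)\to\R^p$ be Borel with $\|V\|_\nu<\infty$. Let $n,\ell\ge1$, $B>0$ and $\delta\in(0,1/2]$. Let $q:\R^d\to\{0,1\}^\ell$ and $F:\R^d\times(\{0,1\}^\ell)^n\to\R^p$ be Borel, with $|F|\le B$. Then there is a cylindrical network $\Nc$ such that
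\[
\|V-\Nc\|_\nu\ \le\ \big\|V(X,\mu)-F\big(X,q(Y_1),\dots,q(Y_n)\big)\big\|_2+B\delta ,
\]
with latent dimension
\begin{equation}\label{eq:k}
k\ \le\ C\Big(n+\log\frac1\delta\Big)\Big(\ell+\log\frac n\delta\Big).
\end{equation}
If $q$ and $F$ are computed by threshold networks of total size $s$, then $\Nc$ can also be taken of size at most $Cs+(n\ell/\delta)^C$.
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:main}. \hfill$\Box$

\begin{Remark}
This contains \cite[Theorem 2.2]{PW}, without the continuity assumption. Take $q_n=(1_{B_1},\dots,1_{B_n})$, where the sets $B_i$ generate the Borel $\sigma$-field of $\R^d$. The $\sigma$-fields generated by $(X,q_n(Y_1),\dots,q_n(Y_n))$ increase to $\sigma(X,Y_1,Y_2,\dots)$, and $\mu$ is the almost sure limit of the empirical measures of the $Y_i$. By martingale convergence and truncation, the particle error can be made arbitrarily small with a bounded $F$. One then chooses $\delta$ small.
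\end{Remark}

\subsection{Rate for smooth functions}

For $L>0$, let $\Vc_L$ be the set of Borel functions $V:\R^d\times\Pc_2(\R^d)\to\R$ having a Borel linear derivative $DV$, that is,
\begin{equation}\label{eq:der}
V(x,\mu')-V(x,\mu)=\int_0^1\!\!\int DV\big(x,\mu+s(\mu'-\mu),y\big)\,(\mu'-\mu)(\dd y)\,\dd s ,
\end{equation}
such that, for all values of the arguments,
\begin{gather}
|DV(x,\mu,y)|\le1,\qquad |DV(x,\mu,y)-DV(x,\mu',y)|\le\|\mu-\mu'\|_1,\label{H1}\\
|DV(x,\mu,y)-DV(x,\mu',y')|\le L\big(|y-y'|+\Wc_2(\mu,\mu')\big).\label{H2}
\end{gather}
No regularity in $x$ is required. Examples are $h(\int K(x,y)\mu(\dd y))$ with $|h'|,|h''|\le1$, and $\frac12\iint K(x,y,y')\mu(\dd y)\mu(\dd y')$. Here $K$ is any Borel kernel bounded by $1$ and $L$-Lipschitz in each integrated variable.

\begin{Theorem}\label{th:rate}
Let $V\in\Vc_L$, and let $\nu$ satisfy $\|V\|_\nu<\infty$ and $\E|X|^4\le R^4$, where $LR\ge2$. For every $\eps\in(0,1/2]$, there is a cylindrical network $\Nc$ with
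\[
\|V-\Nc\|_\nu\le\eps\qquad\text{and}\qquad k\le C\,d\,\log(LR)\,\eps^{-2}.
\]
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:rate}. \hfill$\Box$

\begin{Remark}
Theorem \ref{th:rate} bounds only $k$, as the dependence on $x$ is arbitrary. None of our results bounds the magnitude of the weights or addresses training. The features that we construct have a very large range, and $\pair{\varphi}{\mu}$ is the exact integral against the input. Empirical inputs are covered by taking for $\nu$ the law of the empirical measure.
\end{Remark}

\section{Lower bounds}\label{sec:lower}

The following bounds hold for all Borel maps $\varphi$ and $\Psi$, and hence for any activation, depth and width.

\begin{Theorem}\label{th:lower}
Let $d\ge1$ and $LR\ge64$, and let $\mathcal K$ be the closed ball of radius $R$ centred at $0$. There are $V\in\Vc_L$, not depending on $x$, and probability measures $\nu_0,\nu_\eps$ on $\Pc(\mathcal K)$ such that the following holds for every $\Nc(x,\mu)=\Psi(x,\pair{\varphi}{\mu})$ with $\varphi:\R^d\to\R^k$ and $\Psi$ Borel.
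\begin{itemize}
\item[(i)] If $(LR)^{-d/8}\le\eps\le1/32$ and $\|V-\Nc\|_{\nu_\eps}\le\eps$, then $k\ge c\,d\,\log(LR)\,\eps^{-2}$.
\item[(ii)] If $|V(\mu)-\Nc(x,\mu)|\le1/8$ for all $x\in\mathcal K$ and all finitely supported $\mu\in\Pc(\mathcal K)$, then $k\ge\frac12(LR)^{d/2}$.
\item[(iii)] If the coordinates of $\varphi$ are the indicators of the cells of a partition of $\R^d$, and $\|V-\Nc\|_{\nu_0}\le1/8$, then $k\ge\frac12(LR)^{d/2}$.
\end{itemize}
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:lower}. \hfill$\Box$

\vspace{2mm}

Part (i) shows that Theorem \ref{th:rate} is sharp up to a universal constant in the stated range. We do not claim optimality for smaller $\eps$. Part (iii) separates cylindrical features from bin masses, even when the bins are adapted to $V$ and to the training measure.

\section{Application to dynamic mean-field problems}\label{sec:dyn}

Let $\beta:\R^d\times\R^d\to\R^d$, $\gamma:\R^d\times\R^d\to\R$ and $\sigma\in\R^{d\times d}$. For $\mu\in\Pc_2(\R^d)$, consider the McKean--Vlasov equation
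\begin{equation}\label{eq:mkv}
\dd\xi_t=\int\beta(\xi_t,y)\,\mu_t(\dd y)\,\dd t+\sigma\,\dd W_t,
\end{equation}
where $\mu_t$ is the law of $\xi_t$ and $\mu_0=\mu$. Let $\xi^{x,\mu}$ solve \eqref{eq:mkv} from the point $x$, with the same flow $(\mu_t)$, and set
\[
v(x,\mu)=\E\int\gamma(\xi_T^{x,\mu},y)\,\mu_T(\dd y).
\]
This is the value at time $0$ of the probabilistic solution to the backward Kolmogorov equation of \eqref{eq:mkv} on $\R^d\times\Pc_2(\R^d)$, with terminal condition $\int\gamma(x,y)\mu(\dd y)$. The dynamics of \cite[Section 4.3]{PW} correspond to $\beta(x,y)=\kappa(y-x)$.

\begin{Theorem}\label{th:pde}
Let $\beta,\gamma$ be networks of size at most $s$ which are $\lambda$-Lipschitz in each argument. Let $\nu$ be a probability measure on $\Pc_2(\R^d)$, and let $A\ge2$ bound $|\beta(0,0)|$, $\sup|\gamma|$, the Frobenius norm of $\sigma$, and $(\E|X|^4)^{1/4}$. For every $\eps\in(0,1)$, there is a cylindrical network $\Nc$ with $\|v-\Nc\|_\nu\le\eps$ and
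\[
k\le C_{\lambda,T}\,d\,A^2\eps^{-2}\log(dA/\eps),\qquad \mathrm{size}(\Nc)\le C_{\lambda,T}\,s\,(dA/\eps)^{C},
\]
where $C_{\lambda,T}$ depends only on $\lambda$ and $T$.
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:pde}. \hfill$\Box$

\appendix

\section{Proofs of the approximation theorems and lower bounds}\label{sec:app}

\subsection{Sampling from linear features}

\begin{Proposition}\label{pr:sampler}
Let $n,\ell\ge1$ and $\delta\in(0,1/2]$. There are $k$ satisfying \eqref{eq:k} and a random pair of maps $f:\{0,1\}^\ell\to\R^k$, $D:\R^k\to(\{0,1\}^\ell)^n$, computed by threshold networks of size at most $(n\ell/\delta)^C$, with the following property. For every probability vector $\pi$ on $\{0,1\}^\ell$, the random variable $D(\sum_y\pi_yf(y))$ can be coupled with a variable of law $\pi^{\otimes n}$ so that they differ with probability at most $\delta$.
\end{Proposition}

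\noindent{\bf Proof.} We call the elements of $\{0,1\}^\ell$ words, and write $e_\bullet$ for standard basis vectors. Let $\eta\le1/40$ be the inverse of an integer, to be chosen in Step 5. Set
\[
\tau=\ell^2\eta^{-4},\qquad M=\eta\tau^2=\ell^4\eta^{-7},\qquad\theta=1/320 .
\]
Fix $\pi$. It enters the analysis, but not the construction of $f$ and $D$.

\vspace{1mm}
\noindent{\it Step 1: One trial.} Let $J$ be the least integer such that $u_0:=(1-\eta^2)^J\le2^{-\ell}\tau^{-2}$. Define $w=0$ on $[0,u_0]$, and $w=(1-\eta^2)^{-j}$ on $((1-\eta^2)^{j+1},(1-\eta^2)^j]$ for $0\le j<J$. Then
\[
\frac{1-\eta^2}u\le w(u)\le\frac1u\quad(u>u_0),\qquad \int_0^1w=J\eta^2\le1+\log(2^\ell\tau^2)\le C\sqrt\tau .
\]
Take $a_0,\dots,a_\ell$ independent and uniform on $[0,1]$, and put
\[
U_y=2\,\mathrm{dist}\Big(a_0+\sum_{i=1}^\ell a_iy_i,\ \mathbb Z\Big),\qquad Z_y=\pi_y\,w(U_y).
\]
For $y\ne y'$, the sum $\sum_ia_i(y_i-y_i')$ is uniform modulo $1$, and $a_0$ is independent of $a_1,\dots,a_\ell$. Hence the $U_y$ are pairwise independent and uniform on $[0,1]$.

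Call $y$ \emph{big} if $U_y<\pi_y/\tau$, and let $S$ be the sum of the $Z_y$ over the words which are not big. By pairwise independence,
\[
\E S^2\le\Big(\int_0^1w\Big)^2+\sum_{y:\pi_y>0}\pi_y^2\int_{\pi_y/\tau}^1\frac{\dd u}{u^2}\le C\tau,
\qquad \sum_{y\ne y'}\P(y\text{ and }y'\text{ are big})\le\tau^{-2}.
\]
Set $Z^\circ=(\pi_y/U_y)e_y$ if $y$ is the only big word, and $Z^\circ=0$ if the number of big words is not one. We compare $Z^\circ$ with $Te_\zeta$, where $\zeta\sim\pi$, $T=U^{-1}1_{U<1/\tau}$, and $U$ is uniform on $[0,1]$ and independent of $\zeta$. For $\pi_y>0$ and Borel $E\subset(0,1/\tau)$,
\[
\P(U_y/\pi_y\in E)=\P(\zeta=y,\ U\in E).
\]
So, away from $0$, the law of $Z^\circ$ is dominated by that of $Te_\zeta$, and the missing mass is at most $\tau^{-2}$. We may therefore realize the independent pair $(T,\zeta)$ on an extension of the probability space so that $\P(Z^\circ\ne Te_\zeta)\le\tau^{-2}$. Also $\P(\min_yU_y\le u_0)\le\tau^{-2}$. Excluding these two events and the event of two big words, we get
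\begin{equation}\label{eq:trial}
\|Z-Te_\zeta\|_1\le\eta^2T+S\qquad\text{with probability at least }1-3\tau^{-2}.
\end{equation}

\vspace{1mm}
\noindent{\it Step 2: Many trials.} Take $M$ independent copies of Step 1, indexed by $r$, and set
\[
z(r,y)=\frac\theta MZ_{r,y},\qquad t_r=\frac\theta MT_r,\qquad\Delta^2=\sum_{r=1}^M\|z(r,\cdot)-t_re_{\zeta_r}\|_1^2 .
\]
The words $\zeta_r$ are i.i.d.\ of law $\pi$, and independent of $t=(t_r)$. For $x>0$ we have $\P(t_r>x)\le\theta/(Mx)$ and $\E[t_r^21_{t_r\le x}]\le\theta x/M$. A union bound and Markov's inequality give
\begin{equation}\label{eq:tail}
\P(|t|>x)\le2\theta/x .
\end{equation}
By \eqref{eq:trial}, $\Delta\le\eta^2|t|+M^{-1}(\sum_rS_r^2)^{1/2}$ outside an event of probability at most $3\eta$. Moreover, $\P(\sum_rS_r^2>M^2\eta^2)\le C\tau/(M\eta^2)\le C\eta$. With \eqref{eq:tail} at $x=1/\eta$, this yields
\begin{equation}\label{eq:Delta}
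\P(\Delta>2\eta)\le C\eta .
\end{equation}

\vspace{1mm}
\noindent{\it Step 3: Features.} Let $b=\lceil\log_2M\rceil$ and $I=\lceil\ell/b\rceil$. Cut each word $y$ into blocks $y^1,\dots,y^I$ of at most $b$ bits, and let $y^0$ be the empty block. For $0\le i\le I$, define vectors indexed by a trial $r$ and a value $\omega$ of the $i$-th block:
\[
z^i(r,\omega)=\sum_{y:\,y^i=\omega}z(r,y),\qquad t^i(r,\omega)=t_r1_{\zeta_r^i=\omega}.
\]
Then $t^0=t$ and $|z^i-t^i|\le\Delta$.

Independently of the above, take matrices $G_i$ with $m$ rows and i.i.d.\ centred Gaussian entries, scaled so that $\E\|G_iu\|_1=|u|$. The features are $(G_iz^i)_{0\le i\le I}$. They equal $\sum_y\pi_yf_1(y)$, where
\begin{equation}\label{eq:f}
f_1(y)=\frac\theta M\sum_{r=1}^Mw(U_{r,y})\,\big(G_ie_{(r,y^i)}\big)_{0\le i\le I}.
\end{equation}
For a fixed unit vector $u$, the variable $\|G_iu\|_1$ is a $Cm^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, for any fixed $u$ the bounds
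\begin{equation}\label{eq:JL}
|u|/2\le\|G_iu\|_1\le2|u|
\end{equation}
fail with probability at most $2e^{-cm}$.

Let $\mathcal G$ be the event that $\Delta\le2\eta$ and that \eqref{eq:JL} holds for the following vectors: $z^i-e$, for every $i$ and every basis vector $e$; and, for $i=0$, also $z^0-t$ and all $t-e_r$. There are at most $CM^3$ such vectors, and they are independent of the matrices. With $m=\lceil C\log M\rceil$ and \eqref{eq:Delta}, we get $\P(\mathcal G)\ge1-C\eta$. The number of features is
\begin{equation}\label{eq:count}
m(I+1)\le C\big(\ell+\log(1/\eta)\big).
\end{equation}

\vspace{1mm}
\noindent{\it Step 4: Decoding one word.} Take an independent $\alpha$, uniform on $[1/20,1/10]$. The decoder \emph{accepts} if
\[
\Gamma:=\min_r\|G_0z^0-G_0e_r\|_1\le\alpha .
\]
For each $i\ge1$, it finds the pair $(r,\omega)$ minimizing $\|G_iz^i-G_ie_{(r,\omega)}\|_1$, and outputs $\omega$ as the $i$-th block. Ties are broken in a fixed order.

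Let $\Gamma^*=\min_r\|G_0(t-e_r)\|_1$, attained first at $r^*$, and set $\Ac=\{\Gamma^*\le\alpha\}$ and $\zeta^*=\zeta_{r^*}$. Both $\Ac$ and $r^*$ are determined by $(t,G_0,\alpha)$, which is independent of $(\zeta_r)$. Hence $\zeta^*$ has law $\pi$ and is independent of $\Ac$.

We claim that, outside an event of probability $C\eta$, the decoder accepts exactly on $\Ac$, and then outputs $\zeta^*$. On $\mathcal G$ we have $|\Gamma-\Gamma^*|\le2\Delta\le4\eta$, while $\P(|\alpha-\Gamma^*|\le4\eta)\le160\eta$. This proves the first assertion. On $\mathcal G\cap\Ac$ we have $|t-e_{r^*}|\le1/5$. Fix $i\ge1$, and let $e^*$ be the basis vector indexed by $r^*$ and the $i$-th block of $\zeta^*$. Then
\[
|z^i-e^*|\le\Delta+|t-e_{r^*}|\le1/4 ,
\]
so $\|G_i(z^i-e^*)\|_1\le1/2$. Every other basis vector $e$ satisfies $\|G_i(z^i-e)\|_1\ge(\sqrt2-1/4)/2>1/2$. The claim follows.

To bound $\P(\Ac)$ from below, consider the disjoint events
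\[
E_r=\big\{1\le t_r\le81/80,\ \ |(t_{r'})_{r'\ne r}|\le1/80\big\}.
\]
Since $M/\theta>\tau$, the first condition has probability $\theta/(81M)$. The second is independent of it, and has probability at least $1/2$ by \eqref{eq:tail}. On $E_r$ we have $|t-e_r|\le1/40$, so Markov's inequality gives $\P(\Gamma^*\le1/20\mid E_r)\ge1/2$. Therefore $\P(\Ac)\ge c_0:=\theta/324$.

\vspace{1mm}
\noindent{\it Step 5: Decoding $n$ words.} Take $n'=\lceil8c_0^{-1}(n+\log(2/\delta))\rceil$ independent copies of the whole construction. Let $f$ concatenate the maps $f_1$. Let $D$ return the first $n$ accepted words, completed with zero words if necessary.

A binomial variable of mean $a$ is below $a/2$ with probability at most $e^{-a/8}$. So at least $n$ of the events $\Ac$ occur, except with probability at most $\delta/2$. Given which of them occur, the words $\zeta^*$ are i.i.d.\ of law $\pi$. The first $n$ of these words for which $\Ac$ occurs, completed with fresh samples if necessary, thus have law $\pi^{\otimes n}$. By Step 4, they differ from the output of $D$ with probability at most $\delta/2+Cn'\eta$. Choosing $1/\eta=\lceil C'n'/\delta\rceil$, with $C'$ a large universal constant, makes this at most $\delta$. Multiplying \eqref{eq:count} by $n'$ gives \eqref{eq:k}.

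\vspace{1mm}
\noindent{\it Step 6: Size.} The numbers $n',M,J,2^b,m,I$ are polynomially bounded in $n\ell/\delta$. On $[0,\ell+1]$, the function $\mathrm{dist}(\cdot,\mathbb Z)$ has $2(\ell+1)$ linear pieces, and $w$ is a linear combination of $J+1$ threshold gates. The Hamming distance $\mathrm{ham}(y^i,\omega)$ is affine in $y$, and
\[
w(U_{r,y})1_{y^i=\omega}=\big(w(U_{r,y})-u_0^{-1}\mathrm{ham}(y^i,\omega)\big)^+ .
\]
The map \eqref{eq:f} is linear in these quantities, so $f$ has polynomial size. The map $D$ uses polynomially many affine maps, absolute values, comparisons and Boolean operations, so it has polynomial size too. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{Lemma}\label{le:net}
Let $\Nc^\circ(x,\mu)=\Psi^\circ(x,\pair{\varphi^\circ}{\mu})$, where $\varphi^\circ:\R^d\to\R^k$ is bounded and Borel, $\Psi^\circ$ is Borel, and $\|\Nc^\circ\|_\nu<\infty$. Then $\Nc^\circ$ is a limit, for $\|\cdot\|_\nu$, of cylindrical networks of latent dimension $k$. If $\varphi^\circ$ and $\Psi^\circ$ are bounded threshold networks of total size $s$, these cylindrical networks can be taken of size at most $Cs$.
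\end{Lemma}

\noindent{\bf Proof.} By \cite[Theorem 1]{Ho}, networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite Borel measure on a Euclidean space. We apply this to $\varsigma(t)=(1+t)^+-t^+$. First choose a bounded network $\Psi$ close to $\Psi^\circ$ in $L^2$ of the law of $(X,\pair{\varphi^\circ}{\mu})$. Then choose networks $\varphi_j\to\varphi^\circ$ in $L^2$ of the law of $X$. By Jensen's inequality, $\pair{\varphi_j}{\mu}\to\pair{\varphi^\circ}{\mu}$ in $L^2(\nu)$. As $\Psi$ is bounded and continuous, $\Psi(X,\pair{\varphi_j}{\mu})\to\Psi(X,\pair{\varphi^\circ}{\mu})$ in $L^2$. This proves the first claim.

Given a bounded threshold network, replace each gate $1_{t\ge0}$ by $\varsigma(jt)$, and clip each output to a bounded interval containing its original range. The size grows by a constant factor. For each fixed $t$, we have $\varsigma(jt)=1_{t\ge0}$ for large $j$. By induction over the gates, the new network agrees with the old one at each fixed input for large $j$. It therefore converges in $L^2$ of any probability measure. Using these approximations in the preceding argument proves the second claim. \hfill$\Box$

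\vspace{2mm}

Take $(f,D)$ from Proposition \ref{pr:sampler} with $\delta^2/16$ in place of $\delta$, independently of $(X,\mu)$. Set
\[
\Nc^\circ(x,\mu)=F\big(x,D(\pair{f\circ q}{\mu})\big).
\]
For fixed $(x,\mu)$, we have $\pair{f\circ q}{\mu}=\sum_y\pi_yf(y)$ with $\pi=q_\#\mu$. The coupling and the bound $|F|\le B$ give
\[
\big(\E_{f,D}|V(x,\mu)-\Nc^\circ(x,\mu)|^2\big)^{1/2}\le\Big(\int|V(x,\mu)-F(x,\cdot)|^2\,\dd\pi^{\otimes n}\Big)^{1/2}+\frac{B\delta}2 .
\]
Take the $L^2$ norm in $(X,\mu)$. By Fubini's theorem, some realization of $(f,D)$ satisfies
\[
\|V-\Nc^\circ\|_\nu\le\|V(X,\mu)-F(X,q(Y_1),\dots,q(Y_n))\|_2+B\delta/2 .
\]
We conclude by Lemma \ref{le:net} with tolerance $B\delta/2$, applied to the bounded maps $\varphi^\circ=f\circ q$ and $\Psi^\circ(x,z)=F(x,D(z))$. The size bound follows because sizes add under composition. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:rate}}\label{app:rate}

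It is enough to reach error $C\eps$. Put $A=LR$ and $J=\lceil\log_2(1/\eps)\rceil$. By \eqref{eq:der} and \eqref{H1}, the oscillation of $V(x,\cdot)$ is at most $2$.

\vspace{1mm}
\noindent{\it Step 1: Decomposition into levels.} Let $Q_0=0$. For $j\ge1$, the ball of radius $2^jAR$ has a $2^{-j}L^{-1}$-net with at most $(1+2\cdot4^jA^2)^d$ points. Let $Q_j$ be a Borel nearest-point map onto this net on the ball, and $Q_j=0$ outside the ball. Then
\begin{equation}\label{eq:quant}
\E|X-Q_j(X)|^2\le\frac{4^{-j}}{L^2}+\frac{R^4}{(2^jAR)^2}=\frac{2\cdot4^{-j}}{L^2}.
\end{equation}
The pair $(Q_j,Q_{j-1})$ can be encoded by a map $q_j$ with $\ell_j=C_1j\lceil d\log A\rceil$ bits, where $C_1$ is a universal integer. Define
\[
V_j(x,\mu)=V(x,Q_{j\#}\mu)-V(x,Q_{j-1\#}\mu),\qquad\text{so that }|V_j|\le2 .
\]
By \eqref{eq:der} and \eqref{H2}, $|V(x,\mu)-V(x,Q_{J\#}\mu)|\le L\int|y-Q_J(y)|\mu(\dd y)$. Hence
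\begin{equation}\label{eq:tele}
\Big\|V-V(\cdot,\delta_0)-\sum_{j=1}^JV_j\Big\|_\nu\le\sqrt2\,\eps .
\end{equation}
We estimate $V_j(X,\mu)$ by $F_j=V_j(X,\frac1n\sum_{i\le n}\delta_{Y_i})$. This is a Borel function of $X,q_j(Y_1),\dots,q_j(Y_n)$, bounded by $2$.

\vspace{1mm}
\noindent{\it Step 2: Bias.} We use a standard exchange argument, see \cite{CST}. Let $\xi',\xi_1,\dots,\xi_n$ be i.i.d.\ of law $m\in\Pc_2(\R^d)$, and set $m^s=(1-s)m+\frac sn\sum_i\delta_{\xi_i}$. Let $\tilde m^s$ be the same measure with $\xi_1$ replaced by $\xi'$. By \eqref{eq:der} and exchangeability,
\begin{align*}
\E V(x,m^1)-V(x,m)&=\int_0^1\E\big[DV(x,m^s,\xi_1)-DV(x,m^s,\xi')\big]\dd s\\
&=\int_0^1\E\big[DV(x,m^s,\xi_1)-DV(x,\tilde m^s,\xi_1)\big]\dd s .
\end{align*}
By \eqref{H1}, this is at most $2/n$ in absolute value. Taking $m=Q_{j\#}\mu$ and $m=Q_{j-1\#}\mu$ gives $|\E[F_j\mid X,\mu]-V_j(X,\mu)|\le4/n$.

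\vspace{1mm}
\noindent{\it Step 3: Variance.} Let $F_j'$ be obtained from $F_j$ by replacing $Y_1$ with $Y_{n+1}$. Set
\begin{gather*}
\lambda_s=\frac1n\Big((1-s)\delta_{Y_1}+s\delta_{Y_{n+1}}+\sum_{i=2}^n\delta_{Y_i}\Big),\\
g_s(y)=DV\big(X,Q_{j\#}\lambda_s,Q_j(y)\big)-DV\big(X,Q_{j-1\#}\lambda_s,Q_{j-1}(y)\big).
\end{gather*}
By \eqref{eq:der}, $F_j'-F_j=\frac1n\int_0^1(g_s(Y_{n+1})-g_s(Y_1))\dd s$. With $h=|Q_j-Q_{j-1}|$, assumption \eqref{H2} gives
\[
|g_s(y)|\le L\big(h(y)+\pair{h^2}{\lambda_s}^{1/2}\big).
\]
Each $Y_i$ has the law of $X$. For $j\ge2$, \eqref{eq:quant} therefore yields $\|F_j'-F_j\|_2\le C2^{-j}/n$. For $j=1$ the same bound holds because $|g_s|\le2$. The Efron--Stein inequality, applied given $(X,\mu)$ to the symmetric function $F_j$, states that $\E\,\mathrm{Var}(F_j\mid X,\mu)\le\frac n2\|F_j'-F_j\|_2^2$. Together with Step 2,
\begin{equation}\label{eq:level}
\|F_j-V_j(X,\mu)\|_2\le C2^{-j}n^{-1/2}+4/n .
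\end{equation}

\vspace{1mm}
\noindent{\it Step 4: Choice of the networks.} Consider first the levels with $2^{\ell_j}\le1/\eps$. Each $V_j$ is a Borel function of $x$ and of the $2^{\ell_j}$ masses of $q_{j\#}\mu$. The integers $\ell_j$ are distinct, so these levels use at most $2/\eps$ features in total. The function $V(\cdot,\delta_0)$ does not depend on $\mu$, and has norm at most $\|V\|_\nu+2$. By Lemma \ref{le:net}, the sum of $V(\cdot,\delta_0)$ and of these $V_j$ is within $\eps$ of a cylindrical network of latent dimension at most $2/\eps$.

For each remaining level $j\le J$, apply Theorem \ref{th:main} to $V_j$, with $n_j=\lceil2^{-j}\eps^{-2}\rceil$ and $\delta=\eps^2$. Here $n_j\ge1/(2\eps)$ and $\ell_j>\log_2(1/\eps)$, so \eqref{eq:k} gives at most $Cn_j\ell_j$ features. Add all the networks, concatenating their features. The latent dimension is at most
\[
\frac2\eps+C\eps^{-2}d\log A\sum_{j\ge1}j2^{-j}\le C\eps^{-2}d\log A .
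\]
By \eqref{eq:tele}, \eqref{eq:level} and $2^J\le2/\eps$, the error is at most
\[
(1+\sqrt2)\eps+\sum_{j=1}^J\big(C2^{-j/2}\eps+4\cdot2^j\eps^2+2\eps^2\big)\le C\eps .
\]
This completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

A single real feature can in general carry any amount of information. The next lemma excludes this for self-similar inputs. We write $\mathcal I$ for mutual information.

\begin{Lemma}\label{le:info}
Let $\Theta_1,\Theta_2,\dots$ be i.i.d.\ in a finite set, let $\Phi$ map this set into $\R^k$, and let $\rho\in(0,1)$. Then $Z=\sum_{j\ge1}\rho^{j-1}\Phi(\Theta_j)$ satisfies $\mathcal I(\Theta_1;Z)\le k\log(1/\rho)$.
\end{Lemma}

\noindent{\bf Proof.} Let $G$ be an independent standard Gaussian vector, and let $h(s)$ be the differential entropy of $Z+sG$. It is finite for $s>0$, as $Z$ is bounded, and it is nondecreasing in $s$. We have $Z=\Phi(\Theta_1)+\rho Z'$, where $Z'$ is a copy of $Z$ independent of $\Theta_1$. Hence
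\[
\mathcal I(\Theta_1;Z+sG)=h(s)-h(s/\rho)+k\log(1/\rho).
\]
The sum over $s=\rho,\dots,\rho^J$ telescopes, and is at most $Jk\log(1/\rho)$. It follows that $\liminf_j\mathcal I(\Theta_1;Z+\rho^jG)\le k\log(1/\rho)$. Mutual information is lower semicontinuous under convergence in law, which gives the claim. \hfill$\Box$

\vspace{2mm}
\noindent{\it Step 1: The function.} Put $A=LR$. By comparison of volumes, $\mathcal K$ contains at least $(A/2)^d$ points at mutual distance at least $2/L$. Let $N$ be the largest power of two with $2N\le(A/2)^d$. Then $N\ge(A/8)^d\ge A^{d/2}$. Choose $2N$ of these points, denoted $x_1,\dots,x_N,x_1',\dots,x_N'$, and set
\[
\psi_a(y)=(1-L|y-x_a|)^+,\qquad\psi_b'(y)=(1-L|y-x_b'|)^+ .
\]
At each point, at most one of these $2N$ functions is nonzero. Let $H$ be an $N\times N$ Hadamard matrix, so that $H_{ab}=\pm1$ and $H^\top H=N\,\mathrm{Id}$. Define
\[
V(\mu)=\sum_{a,b}H_{ab}\pair{\psi_a}{\mu}\pair{\psi_b'}{\mu}.
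\]
Then $DV(\mu,y)=\int K(y,y')\mu(\dd y')$, with $K(y,y')=\sum_{a,b}H_{ab}(\psi_a(y)\psi_b'(y')+\psi_a(y')\psi_b'(y))$. In either variable, $K$ is a combination of the $2N$ bumps with coefficients in $[-1,1]$. It is thus bounded by $1$ and $L$-Lipschitz in each variable, so $V\in\Vc_L$.

For an index $a$ and a probability vector $m\in\R^N$, put $\mu_{a,m}=\frac12\delta_{x_a}+\frac12\sum_bm_b\delta_{x_b'}$. Then
\begin{equation}\label{eq:Vam}
V(\mu_{a,m})=\tfrac14(Hm)_a .
\end{equation}

\vspace{1mm}
\noindent{\it Step 2: Proof of (i).} Let $n$ be the largest power of two with $n\le(32\eps)^{-2}$. Then $g=N/n\ge1024A^{d/4}$, and $g$ is an integer. Split $\{1,\dots,N\}$ into $n$ groups of size $g$. Let $\Theta_1,\Theta_2,\dots$ be independent probability vectors, each putting mass $1/n$ on one index of every group, chosen uniformly and independently. Let $a$ be uniform and independent of them. Take for $\nu_\eps$ the law of $\mu_{a,m}$, where
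\[
m=\frac78\sum_{j\ge1}8^{1-j}\Theta_j .
\]
We have $m=\frac78\Theta_1+\frac18m'$, where $m'$ and $\Theta_1$ are nonnegative vectors of norm at most $n^{-1/2}$. Hence $|m-\Theta_1|^2\le1/(32n)$.

Suppose that $\|V-\Nc\|_{\nu_\eps}\le\eps$. Set $Z=\sum_bm_b\varphi(x_b')$, and define the vector $\hat m$, a function of $Z$, by
\[
(H\hat m)_a=4\,\Psi\big(x_a,\tfrac12\varphi(x_a)+\tfrac12Z\big),\qquad a=1,\dots,N .
\]
The measure $\mu_{a,m}$ gives mass $1/2$ to $x_a$. By \eqref{eq:Vam},
\[
\eps^2\ge\frac1{32N}\E|H(m-\hat m)|^2=\frac1{32}\E|m-\hat m|^2 .
\]
Since $32\eps^2\le1/(32n)$, we obtain $\E|\hat m-\Theta_1|^2\le1/(8n)$.

In each group, guess the index chosen by $\Theta_1$ to be that of a largest coordinate of $\hat m$. A wrong guess contributes at least $1/(2n^2)$ to $|\hat m-\Theta_1|^2$. So the error probabilities $p_1,\dots,p_n$ have sum at most $n/4$. By Fano's inequality, the conditional entropy of the $i$-th index given $Z$ is at most $\log2+p_i\log g$. Therefore
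\[
\mathcal I(\Theta_1;Z)\ge\tfrac34n\log g-n\log2\ge\tfrac12n\log g .
\]
On the other hand, Lemma \ref{le:info} gives $\mathcal I(\Theta_1;Z)\le k\log8$. As $n\ge\eps^{-2}/2048$ and $\log g\ge\frac d4\log A$, this proves (i).

\vspace{1mm}
\noindent{\it Step 3: Proof of (ii).} This step and the next are the classical orthogonality arguments for Hadamard matrices. Let $E$ be the space of $u\in\R^N$ with $\sum_bu_b=0$ and $\sum_bu_b\varphi(x_b')=0$. Its dimension is at least $N-k-1$. For nonzero $u\in E$, the vectors $m^\pm=2u^\pm/\|u\|_1$ are probability vectors, and $\mu_{a,m^+}$ and $\mu_{a,m^-}$ have the same features. The values of $V$ at these two measures thus differ by at most $1/4$. By \eqref{eq:Vam},
\[
|(Hu)_a|\le\tfrac12\|u\|_1\le\tfrac12\sqrt N\,|u| .
\]
Let $P$ be the orthogonal projection onto $E$, and let $h_a$ be the $a$-th row of $H$. Taking $u=Ph_a$ gives $|Ph_a|^2\le N/4$. Since $\sum_a|Ph_a|^2=N\dim E$, we get $\dim E\le N/4$. Hence $k\ge3N/4-1\ge N/2$.

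\vspace{1mm}
\noindent{\it Step 4: Proof of (iii).} Let $\nu_0$ be the law of $\frac12(\delta_{x_a}+\delta_{x_b'})$, with $a,b$ independent and uniform. The partition divides the indices $b$ into at most $k$ nonempty classes $\mathcal C$. The value of $\Nc$ at $x_a$ depends only on $a$ and on the class of $b$. The conditional mean of $H_{ab}$ given these data has second moment
\[
\sum_{\mathcal C}\frac{\#\mathcal C}N\cdot\frac1N\Big|\frac{H1_{\mathcal C}}{\#\mathcal C}\Big|^2=\sum_{\mathcal C}\frac1N\le\frac kN .
\]
Thus $\|V-\Nc\|_{\nu_0}^2\ge\frac1{32}(1-k/N)$. An error of at most $1/8$ forces $k\ge N/2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:pde}}\label{app:pde}

In this proof, multiplicative constants may depend on $\lambda$ and $T$. The norm $\|\cdot\|_2$ includes the average over $\mu\sim\nu$. We use the synchronous coupling of \cite{Sz}.

\vspace{1mm}
\noindent{\it Step 1: Quantization.} Fix $n\ge2$, and set $\rho=A\sqrt n$ and $b=\lceil\log_2(n\sqrt d)\rceil$. Locate each coordinate of $y$ by $b$ bisections of $[-\rho,\rho]$, points outside this interval falling in the extreme cells. Let $q(y)$ be the $\ell=db$ outcomes, and $Q(y)$ the centre of the resulting cube. Then $q$ is a threshold network of size at most $Cdb^2$, $Q$ is affine in $q$, and
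\[
\|X-Q(X)\|_2\le A^2/\rho+\sqrt d\,\rho\,2^{-b}\le2An^{-1/2}.
\]

\vspace{1mm}
\noindent{\it Step 2: Particles.} Take independent Brownian motions $W^1,\dots,W^{2n}$, independent of $(\mu,X,(Y_i))$. Let $\xi^i$ solve \eqref{eq:mkv} with the flow $(\mu_t)$ and the noise $W^i$, starting from $Y_i$ if $i\le n$ and from $X$ if $i>n$. Given $\mu$, each $\xi_t^i$ has law $\mu_t$. Since $|\beta(x,y)|\le A+\lambda|x|+\lambda|y|$, Gronwall's lemma gives
\[
\|\xi_t^i\|_2\le CA,\qquad\|\xi_t^i-\xi_u^i\|_2\le CA|t-u|^{1/2}\qquad(t,u\le T).
\]
Given $\mu$ and $\xi^i$, the variables $\xi_t^j$ with $j\le n$, $j\ne i$, are i.i.d.\ of law $\mu_t$. Hence
\[
\Big\|\frac1n\sum_{j\le n}\beta(\xi_t^i,\xi_t^j)-\int\beta(\xi_t^i,y)\mu_t(\dd y)\Big\|_2\le CAn^{-1/2}.
\]
With $t_m=mT/n$, define
\[
\hat\xi_{m+1}^i=\hat\xi_m^i+\frac T{n^2}\sum_{j\le n}\beta(\hat\xi_m^i,\hat\xi_m^j)+\sigma(W_{t_{m+1}}^i-W_{t_m}^i),
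\]
starting from $Q(Y_i)$ if $i\le n$ and from $X$ if $i>n$. By the preceding estimates, $r_m=\max_i\|\xi_{t_m}^i-\hat\xi_m^i\|_2$ satisfies
\[
r_0\le2An^{-1/2},\qquad r_{m+1}\le(1+2\lambda T/n)r_m+CAn^{-3/2}.
\]
Thus $r_n\le CAn^{-1/2}$.

Set $F=n^{-2}\sum_{i>n}\sum_{j\le n}\gamma(\hat\xi_n^i,\hat\xi_n^j)$, so that $|F|\le A$. Given $(X,\mu)$, the $2n$ processes $\xi^i$ are independent. The same double average with $\xi_T$ in place of $\hat\xi_n$ therefore has conditional mean $v(X,\mu)$, and conditional variance at most $2A^2/n$. It follows that
\begin{equation}\label{eq:F}
\|F-v(X,\mu)\|_2\le CAn^{-1/2}.
\end{equation}

\vspace{1mm}
\noindent{\it Step 3: Conclusion.} By Fubini's theorem, \eqref{eq:F} holds for some fixed value of the Brownian increments. For this value, $F$ is a network in $(X,q(Y_1),\dots,q(Y_n))$ of size at most $C(n^3s+n\ell)$. Take $n=\lceil C'A^2\eps^{-2}\rceil$, with $C'$ large enough that \eqref{eq:F} is at most $\eps/2$. Then $\ell\le Cd\log(dA/\eps)$. Theorem \ref{th:main}, with $B=A$ and $\delta=\eps/(2A)$, gives the stated error, latent dimension and size. \hfill$\Box$

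\begin{thebibliography}{99}
\bibitem{AKO} A. Andoni, R. Krauthgamer, K. Onak, Streaming algorithms via precision sampling, FOCS 2011.
\bibitem{CST} J.-F. Chassagneux, {\L}. Szpruch, A. Tse, Weak quantitative propagation of chaos via differential calculus on the space of measures, Ann. Appl. Probab. 32 (2022).
\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price, D. P. Woodruff, Lower bounds for sparse recovery, SODA 2010.
\bibitem{Gi} M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008).
\bibitem{GHJW} P. Grohs, F. Hornung, A. Jentzen, P. von Wurstemberger, A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations, Mem. Amer. Math. Soc. 284 (2023).
\bibitem{Ho} K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks 4 (1991).
\bibitem{JW} R. Jayaram, D. P. Woodruff, Perfect $L_p$ sampling in a data stream, FOCS 2018; arXiv:1808.05497.
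\bibitem{LYS} L. Lyu, X. Yu, H. Schaeffer, MVNN: a measure-valued neural network for learning McKean--Vlasov dynamics from particle data, arXiv:2604.00333.
\bibitem{MPW} S. Mekkaoui, H. Pham, X. Warin, Learning operators on labelled conditional distributions with applications to mean field control of non exchangeable systems, arXiv:2603.21683.
\bibitem{MW} M. Monemizadeh, D. P. Woodruff, 1-pass relative-error $L_p$-sampling with applications, SODA 2010.
\bibitem{NN} A. Neufeld, T. A. Nguyen, Rectified deep neural networks overcome the curse of dimensionality when approximating solutions of McKean--Vlasov stochastic differential equations, arXiv:2312.07042.
\bibitem{PW} H. Pham, X. Warin, Mean-field neural networks: learning mappings on Wasserstein space, Neural Networks 168 (2023); arXiv:2210.15179.
\bibitem{SNS} A. Syed, A. Nambiar, J. W. Siegel, Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling, arXiv:2605.08377.
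\bibitem{Sz} A.-S. Sznitman, Topics in propagation of chaos, Lecture Notes in Math. 1464, Springer, 1991.
\bibitem{ST} {\L}. Szpruch, A. Tse, Antithetic multilevel particle system sampling method for McKean--Vlasov SDEs, arXiv:1903.07063.
\bibitem{WFE} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, I. Posner, Universal approximation of functions on sets, arXiv:2107.01959.
\bibitem{YLD} S. Yao, E. Levin, M. D\'iaz, Any-dimensional invariant universality, arXiv:2605.23156.
\bibitem{ZB} A. Zweig, J. Bruna, Exponential separations in symmetric neural networks, arXiv:2206.01266.
\end{thebibliography}

\end{document}
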